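# The Value of Exploitation Data in Stochastic Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how far the problem dependent $O(d\sqrt T)$ regret of forced exploration can be improved by policies that do not know the horizon. The noise is standard Gaussian, and a policy with regret $R_T$ is judged by the constant $\limsup_T R_T/\sqrt T$. Let $F$ be the constant of optimally tuned forced exploration, which discards the payoffs of its exploitation steps. For every compact spanning action set and almost every parameter, we show that the constant of any such policy is at least $F-2^{5/4}\sqrt F$. It is at least $F$ if the policy reads only $o(T)$ payoffs. On the unit ball, where $F=\sqrt2(d-1)$, the optimal constant is $\sqrt2\,(d-\sqrt d)+o(\sqrt d)$ as $d\to\infty$. For $p$-sparse parameters on the ball the same formula holds with $p$ in place of $d$, even when $p$ is unknown.

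## 1 INTRODUCTION

In a stochastic linear bandit problem a decision maker picks actions $a$ from a set $\mathbb A\subset\mathbb R^d$ and observes noisy values of $\theta^{\mathrm T}a$ for an unknown $\theta$. Every payoff carries information, including the payoff of an action that was chosen only because it looked best. In this paper we ask how much that information is worth.

The question comes from the FEL algorithm of Abbasi-Yadkori, Antos and Szepesvári (2009). FEL draws about $c\sqrt t$ of its first $t$ actions from a fixed distribution and plays greedily otherwise. It never updates its estimate after a greedy step, yet its regret is $O(d\sqrt T)$ under a quadratic growth condition. The authors also ran a variant that uses all the data. The two versions were almost indistinguishable in one experiment and far apart in another.

The order $d\sqrt T$ is necessary in the worst case (Dani et al., 2008) and on average under a Gaussian prior (Rusmevichientong and Tsitsiklis, 2010). More recently, Zhang et al. (2025) proved a local minimax lower bound on ellipsoids, equal to $(d-2)\sqrt T/16$ for large $T$, and matched it up to a universal factor. These results hold at finite horizons, but they are too coarse to see the effect of the exploitation data.

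Finer results exist in other models. Garivier et al. (2016) show that explore-then-commit strategies lose a factor of two on two-armed Gaussian bandits. Colin et al. (2023) approximate the regret in adaptive control by an experimental design criterion similar to (2) below. A recent preprint (arXiv:2612.11287) obtains sharp constants in a model where exploitation carries no identifying information. In our problem the greedy action keeps moving, and the information that its movement produces has the same order in $T$ as that produced by exploration.

In Section 2.1 we show that, for any action set and almost every $\theta$, tuned FEL is exactly optimal among anytime policies that read few payoffs. Reading all of them can lower its constant $F$ by at most $2^{5/4}\sqrt F$. Section 2.2 contains our main result: on the unit ball the largest possible saving is $(1+o(1))\sqrt{2dT}$, when first $T$ and then $d$ tend to infinity. The policy that attains this saving does not exploit greedily. It perturbs its estimate along the directions in which the estimate has recently moved. Section 3 treats sparse parameters. The main proofs are in Appendix A.

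## 2 THE PROBLEM AND THE BENCHMARK

At step $t$ the decision maker chooses $A_t\in\mathbb A$ and receives $Y_t=\theta^{\mathrm T}A_t+Z_t$. We work under two assumptions.

**Assumption A1** The set $\mathbb A$ is compact and spans $\mathbb R^d$.

**Assumption A2** The $Z_t$ are independent standard normal variables.

Abbasi-Yadkori et al. (2009) assume bounded noise in their analysis and use Gaussian noise in their scaling experiment. Our constants are specific to A2.

All policies are *anytime*: they may randomize, but they are not told the horizon. Let $h(\theta)=\max_{a\in\mathbb A}\theta^{\mathrm T}a$, let $a(\theta)$ be a measurable choice of maximizer, and let $\Delta_\theta(a)=h(\theta)-\theta^{\mathrm T}a$. Define
$$R_T(\theta)=\mathbb E\sum_{t\le T}\Delta_\theta(A_t),\qquad \rho(\theta)=\limsup_{T\to\infty}\frac{R_T(\theta)}{\sqrt T}.$$

Call $\theta$ *regular* if there is a symmetric matrix $H=H_\theta\succeq0$ such that, as $v\to0$,
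$$\begin{aligned}g(v):=h(\theta+v)-h(\theta)-v^{\mathrm T}a(\theta)&=\tfrac12v^{\mathrm T}Hv+o(|v|^2),\\ a(\theta+v)&=a(\theta)+Hv+o(|v|).\end{aligned}\tag{1}$$
Alexandrov's theorem states that a finite convex function and its subgradients have such expansions almost everywhere (Villani, 2009, Theorem 14.25). Hence Lebesgue almost every $\theta$ is regular.

FEL with parameters $(c,P)$ draws $A_t\sim P$ whenever it has explored fewer than $c\sqrt t$ times. Otherwise it plays $a(\hat\theta)$, where $\hat\theta$ is the ridge estimate computed from the exploration steps. For a finite measure $\nu$ on $\mathbb A$ let $C_\nu=\int aa^{\mathrm T}d\nu$. For regular $\theta$ define
$$F(\theta)=\inf_{\nu:\,C_\nu\succ0}\Big\{\int\Delta_\theta\,d\nu+\operatorname{tr}(H_\theta C_\nu^{-1})\Big\}.\tag{2}$$

**Proposition 2.1** *Let A1–A2 hold, let $\theta$ be regular and let $C_P\succ0$. For FEL, $R_T(\theta)/\sqrt T$ converges to the expression in braces in (2), with $\nu=cP$. On the unit ball, $F(\theta)=\sqrt2(d-1)$ for all $\theta\ne0$.*

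For example, on the ball with $|\theta|=1$, the schedule $d\sqrt t$ with $P$ uniform on the sphere has constant $2d-1$.

### 2.1 LOWER BOUND

Call a policy *frugal* if it decides before each step whether to read the payoff, and for each $\theta$ it reads $o(T)$ of the first $T$ payoffs in expectation. FEL is frugal, and it stays frugal with any estimator and any adaptive choice of exploratory actions.

The idea of the bound is that the greedy action is nearly a martingale, so its path stays close to the span of $J$ snapshots. Giving away those $J$ directions lowers the constant by $O(J)$. The rest of the path is worth $O(F/J)$.

**Theorem 2.2** *Let A1–A2 hold and fix an anytime policy.*

*(a) For almost every $\theta$, $\ \rho(\theta)\ge F(\theta)-2^{5/4}\sqrt{F(\theta)}$.*

*(b) If the policy is frugal, then $\rho(\theta)\ge F(\theta)$ for almost every $\theta$.*

**Remark 2.3** An exceptional set is unavoidable, because a constant policy has no regret at some parameters. Part (b) is sharp: the infimum in (2) can be restricted to countably many $\nu$, so for any $\varepsilon>0$ and any set of positive measure, one fixed tuning has $\rho\le F+\varepsilon$ on a subset of positive measure. The anytime restriction also matters. By the calculation behind Proposition 2.1, a tuned policy that knows $T$ and does all its exploration first approaches $F/\sqrt2$.

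### 2.2 RESULTS FOR THE UNIT BALL

#### 2.2.1 A sharp lower bound

On the ball, completing a square reduces the possible gain to one quantity: the posterior covariance between $|\theta|^2$ and the mean of the next payoff. The posterior variance of $|\theta|^2$ limits how large this covariance can remain.

**Theorem 2.4** *Let $\mathbb A$ be the unit ball and let A2 hold. There is an absolute constant $C$ such that every anytime policy satisfies*
$$\rho(\theta)\ge\sqrt2\,(d-\sqrt d)-C\quad\text{for almost every }\theta.$$

#### 2.2.2 A matching algorithm

After a rough estimate of $\theta$ and a rescaling, the problem becomes the following *local game*. A point $\xi\in\mathbb R^m$, $m=d-1$, and a constant $v_0$ are unknown. The clock starts at time $1$, and there are two moves.

- *Buy* a matrix $B\succeq0$. This takes no time, costs $\frac12\operatorname{tr}B$, and returns $B\xi+\mathcal N(0,B)$.
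- *Hold* a point $x$ for time $\tau$. This costs $\frac12|x-\xi|^2$ per unit time, and returns the reading $v_0-\frac12|x-\xi|^2+\mathcal N(0,1/\tau)$.

Buying corresponds to exploration and holding to exploitation. Our strategy is shown in Table 1. It keeps an estimate $\hat\xi$ and its precision matrix $\Lambda$. Appendix A.4 turns it into a bandit policy.

> **Input:** $\delta\in(0,1]$ and a lower triangular $N\times N$ matrix $M$
>
> Let $\lambda_j:=\sqrt{2(1+\delta)^{j-1}}$ and $\tau_j:=\delta\lambda_j^2/2$.
>
> Buy $\lambda_0I$, initialize $\hat\xi$ from the result, and set $\Lambda:=\lambda_0I$, $j:=0$.
>
> **Repeat** the following *period*:
>
> 1. **For** $i:=1,\dots,N$:
>    - Set $j:=j+1$ and buy $B_j:=(\lambda_jI-\Lambda)_+$.
>    - Update $\hat\xi$ and $\Lambda$, and let $w_i$ be the change in $\hat\xi$.
>    - Hold $x_j:=\hat\xi+\sum_{l\le i}M_{il}w_l$ for time $\tau_j$.
> 2. Update $\hat\xi$ and $\Lambda$ using the differences between the $N$ readings.

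Table 1: Strategy for the local game. All updates are by generalized least squares. Differences of readings are affine in $\xi$, up to noise. Step $j$ starts at time $\lambda_j^2/2$.

**Theorem 2.5** *There is a sequence $\varepsilon_d\to0$ such that, on the unit ball of $\mathbb R^d$ and under A2, some randomized anytime policy satisfies*
$$\rho(\theta)\le\sqrt2\,\big(d-(1-\varepsilon_d)\sqrt d\,\big)\quad\text{for every }\theta\neq0.$$

**Remark 2.6** The gain on the ball is $(2^{1/4}+o(1))\sqrt F$. So the coefficient in Theorem 2.2(a) is within a factor of two of the best possible. All our results are asymptotic in $T$. We do not bound the transient, and we do not determine the optimal constant for a fixed $d$.

## 3 EXPLOITING SPARSITY

Abbasi-Yadkori et al. (2009) argue that the regret should be $O(p\sqrt T)$ for $p$-sparse parameters, and they leave the automatic choice of $p$ open. On the ball, and in the problem dependent sense, both points can be settled.

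**Corollary 3.1** *Let $\mathbb A$ be the unit ball and let A2 hold. For each support of size $p$, every anytime policy has $\rho(\theta)\ge\sqrt2(p-\sqrt p)-C$ at almost every $\theta$ with that support. A single anytime policy has $\rho(\theta)\le\sqrt2(p-(1-\varepsilon_p)\sqrt p)$ for every $\theta\ne0$, where $p=\|\theta\|_0$.*

For the lower bound, project the actions onto the support. This changes neither the payoffs nor the regret, so Theorem 2.4 applies in dimension $p$. The upper bound is proved at the end of Appendix A.4. It is not uniform in $\theta$.

## A PROOFS

Both lower bounds draw $\theta$ from a Gaussian prior, as Rusmevichientong and Tsitsiklis (2010) do. We also add Gaussian side observations of $\theta$ to the filtration. The policy does not see them, and the posterior remains Gaussian. The filtration always contains the policy's random seed. We write $\|\cdot\|_*$ for the sum of the singular values.

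### A.1 The benchmark

Fix a regular $\theta$. For $a\in\mathbb A$ and $x=a-a(\theta)$,
$$0\le\Delta_{\theta+v}(a)=\Delta_\theta(a)+g(v)-v^{\mathrm T}x.\tag{3}$$
Since $h$ is Lipschitz, (1) gives a $K_0$ with $g(v)\le K_0|v|^2$ for all $v$. Taking $v=x/(2K_0)$ shows that
$$\Delta_\theta(a)\ge|x|^2/(4K_0).\tag{4}$$
Let $\ell_\theta(\theta')=\Delta_\theta(a(\theta'))$. Apply (3) to $a=a(\theta+v)$, first at $v$, where the gap is zero, and then at $2v$. This gives
$$\ell_\theta(\theta+v)=\tfrac12v^{\mathrm T}Hv+o(|v|^2),\qquad \ell_\theta(\theta+v)\le4K_0|v|^2.\tag{5}$$

**Lemma A.1** *There is a $Q\succeq0$ such that $a^{\mathrm T}Qa\le\Delta_\theta(a)$ on $\mathbb A$,*
$$\|H^{1/2}Q^{1/2}\|_*\ge F/2,\qquad \|H^{1/2}Q^{1/2}\|_{\rm op}\le1/\sqrt2 .$$
*Moreover $Qa(\theta)=0$ and $\operatorname{tr}Q\le C_{\mathbb A}|\theta|$, where $C_{\mathbb A}$ depends only on $\mathbb A$.*

*Proof.* $F$ is the infimum of the convex function $\int\Delta_\theta\,d\nu+\operatorname{tr}(HC^{-1})$ over pairs $(\nu,C)$ with $C\succ0$, subject to $C\preceq C_\nu$. By A1 this constraint is strictly feasible, so it has a Lagrange multiplier $Q\succeq0$ (Luenberger, 1969, Section 8.6). That is,
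$$\int(\Delta_\theta(a)-a^{\mathrm T}Qa)\,d\nu+\operatorname{tr}(QC)+\operatorname{tr}(HC^{-1})\ge F$$
for all $\nu$ and all $C\succ0$.

Large point masses give $a^{\mathrm T}Qa\le\Delta_\theta(a)$. This implies $Qa(\theta)=0$ and, applied to a basis in $\mathbb A$, the trace bound. Taking $\nu=0$ and using the standard identity
$$\inf_{C\succ0}\{\operatorname{tr}(QC)+\operatorname{tr}(HC^{-1})\}=2\|H^{1/2}Q^{1/2}\|_*\tag{6}$$
gives the first norm bound. Finally, take $a=a(\theta+v)$ and let $v\to0$. By (1) and (5), $HQH\preceq H/2$, which is the second norm bound. ∎

*Proof of Proposition 2.1.* Let $\hat\theta_k$ be the estimate after $k$ exploration steps. Then $\sqrt k(\hat\theta_k-\theta)$ converges in law to $\mathcal N(0,C_P^{-1})$. Its fourth moment is bounded on the event that the design matrix is at least $kC_P/2$, and this event fails with exponentially small probability. As $\ell_\theta$ is bounded, (5) gives $k\,\mathbb E\ell_\theta(\hat\theta_k)\to\frac12\operatorname{tr}(HC_P^{-1})$. Now sum over $t$ with $k\sim c\sqrt t$ and add the cost of exploring.

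On the ball let $u=\theta/|\theta|$. Then $H=(I-uu^{\mathrm T})/|\theta|$ has rank $d-1$, so Lemma A.1 gives $F\le\sqrt2(d-1)$. The matrix $Q=|\theta|(I-uu^{\mathrm T})/2$ satisfies $a^{\mathrm T}Qa\le\Delta_\theta(a)$, so (6) gives the reverse inequality. ∎

### A.2 Proof of Theorem 2.2

**Lemma A.2** *Let $\theta$ be regular and $\varepsilon>0$. There is a $K=K(\theta,\varepsilon)$ with the following property. Let $\lambda>0$, let $a_1,\dots,a_T\in\mathbb A$, and put $V=\lambda I+\sum a_ta_t^{\mathrm T}$. If $z_1,\dots,z_T\in\mathbb R^d$ take at most $J$ distinct values, then*
$$\operatorname{tr}(HV^{-1})\Big[C_{\mathbb A}|\theta|\lambda+\sum_t\big(\Delta_{\theta+z_t}(a_t)+\varepsilon\Delta_\theta(a_t)+\varepsilon|z_t|^2+K|z_t|^3\big)\Big]\ge\Big(\frac F2-\frac J{\sqrt2}\Big)_+^2.\tag{7}$$
*Also,*
$$\operatorname{tr}(HV^{-1})\Big[C_{\mathbb A}|\theta|\lambda+\sum_t\Delta_\theta(a_t)\Big]\ge F^2/4.\tag{8}$$

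*Proof.* Take $Q$ from Lemma A.1, and put $x=a-a(\theta)$ and $y=x-Hz$. We claim that
$$y^{\mathrm T}Qy\le\Delta_{\theta+z}(a)+\varepsilon\Delta_\theta(a)+\varepsilon|z|^2+K|z|^3.\tag{9}$$
Let $w=2Qy$. Compare (3) at $z+w$ and at $z$, and use $QHQ\preceq Q/2$. As $x,z\to0$,
$$\begin{aligned}\Delta_{\theta+z}(a)&\ge w^{\mathrm T}x-g(z+w)+g(z)\\&=w^{\mathrm T}y-\tfrac12w^{\mathrm T}Hw-o(|x|^2+|z|^2)\\&\ge y^{\mathrm T}Qy-o(|x|^2+|z|^2).\end{aligned}$$
With (4), this proves (9) when $|x|,|z|\le r_0$, for some $r_0>0$. If $|x|>r_0$, then $\Delta_\theta(a)$ is bounded below by (4), while
$$y^{\mathrm T}Qy=a^{\mathrm T}Qa+O(|z|)\le\Delta_{\theta+z}(a)+O(|z|).$$
So (9) holds for all $a$ once $|z|$ is small. The remaining $z$ are covered by taking $K$ large.

Let $X$ have the rows $a_t^{\mathrm T}$ followed by those of $\sqrt\lambda I$, so that $V=X^{\mathrm T}X$. Obtain $X'$ by replacing each $a_t$ with $a_t-a(\theta)-Hz_t$. Then $X-X'$ has rank at most $J$. Hence $H^{1/2}Q^{1/2}$ differs from $(H^{1/2}V^{-1}X^{\mathrm T})(X'Q^{1/2})$ by a matrix of rank at most $J$. By interlacing of singular values,
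$$\frac F2-\frac J{\sqrt2}\le\|H^{1/2}V^{-1}X^{\mathrm T}\|_{\rm F}\,\|X'Q^{1/2}\|_{\rm F}.$$
The square of the first factor is $\operatorname{tr}(HV^{-1})$, and (9) bounds the square of the second. This proves (7). Taking $X'=X$ proves (8). ∎

**Setup.** Let $E_0$ be a bounded set of regular parameters of positive measure. Suppose that on $E_0$ we have $F\ge\varphi>0$, $g(v)\le K_0|v|^2$ for all $v$, and $R_T\le\kappa\sqrt T+K_0$ for all $T$. By a countable decomposition, it suffices to show that $\kappa\ge\varphi-2^{5/4}\sqrt\varphi$ in case (a), and $\kappa\ge\varphi$ in case (b). All the conditions involved, including (7), can be tested on countable dense families, so they define measurable sets.

Let $\theta\sim\mathcal N(0,I)$ and fix $\eta,\varepsilon>0$. Choose $E\subset E_0$ with $\mathbb P(E)\ge\mathbb P(E_0)/2$ on which (7) holds with a common $K$. Write $\mathbb E_E$ for expectation given $\theta\in E$.

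Let $\mathcal G_t$ contain the payoffs read up to step $t$, together with isotropic side observations of total precision $\eta\sqrt t$. Put $\lambda_t=1+\eta\sqrt t$. The posterior is $\mathcal N(\mu_t,V_t^{-1})$, where $V_t$ is $\lambda_tI$ plus the sum of $A_sA_s^{\mathrm T}$ over the steps read. Define
$$\bar\theta_t=\mathbb E_E[\theta\mid\mathcal G_t],\qquad D_t=\mathbb E_E\,\ell_\theta(\bar\theta_t)=\mathbb E_E[h(\theta)-h(\bar\theta_t)].$$
Comparison with $\mu_t$ gives
$$\mathbb E_E|\bar\theta_t-\theta|^2\le\frac d{\lambda_t\mathbb P(E)},\qquad\mathbb E_E|\bar\theta_t-\theta|^4=O(\lambda_t^{-2}).\tag{10}$$
Step $t$ has expected regret at least $D_{t-1}$, so $D_*:=\liminf\sqrt TD_T$ is finite.

We next show that
$$2D_T=\mathbb E_E\operatorname{tr}(H_\theta V_T^{-1})+o(T^{-1/2}).\tag{11}$$
By (5), (10) and uniform integrability,
$$2D_T=\mathbb E_E(\bar\theta_T-\theta)^{\mathrm T}H_\theta(\bar\theta_T-\theta)+o(1/\lambda_T).$$
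The parameter is $\mathcal G_\infty$-measurable, so $\pi_T=\mathbb P(E\mid\mathcal G_T)\to1$ almost surely on $E$. Since $\bar\theta_T-\mu_T=\operatorname{Cov}(\theta,1_E\mid\mathcal G_T)/\pi_T$, we have $\lambda_T|\bar\theta_T-\mu_T|^2\le(1-\pi_T)/\pi_T$. With the fourth moment bounds, this lets us replace $\bar\theta_T$ by $\mu_T$.

Finally, $\mathbb E[1_EH_\theta\mid\mathcal G_T]\to1_EH_\theta$ in $L^2$. So, at a cost of $o(1/\lambda_T)$, we may replace $1_EH_\theta$ by this conditional expectation, integrate over the posterior, and change back. This proves (11).

**Part (a).** Fix $J$, and let $b_j=\big(\frac{j(j+1)}{J(J+1)}\big)^2$. Split $\{1,\dots,T\}$ into $J$ blocks ending at the times $\lfloor b_jT\rfloor$, and let $s(t)$ be the end of the block containing $t$. Then
$$\mathbb E_E\,\Delta_{\bar\theta_{s(t)}}(A_t)=\mathbb E_E\,\Delta_\theta(A_t)-D_{s(t)}.$$
Also $\sum_tD_{s(t)}\ge(c_JD_*-o(1))\sqrt T$, where
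$$c_J=\sum_{j\le J}\frac{b_j-b_{j-1}}{\sqrt{b_j}}=\frac4{J(J+1)}\sum_{j\le J}\frac{j^2}{j+1}\ge2\,\frac{J-1}{J+1}\ge2\Big(1-\frac1J\Big)^2.$$

Apply (7) with $z_t=\bar\theta_{s(t)}-\theta$. By Cauchy–Schwarz, the inequality survives when each of its two factors is replaced by its expectation. Along horizons with $\sqrt TD_T\to D_*$, (10) and (11) give
$$\Big(\frac\varphi2-\frac J{\sqrt2}\Big)_+^2\le2D_*(\kappa+\gamma-c_JD_*)\le\frac{(\kappa+\gamma)^2}{2c_J},$$
where
$$\gamma=\eta\,C_{\mathbb A}\sup_{E_0}|\theta|+\varepsilon\kappa+\frac{4d\varepsilon}{\eta\,\mathbb P(E_0)}.$$
Letting $\varepsilon\to0$ and then $\eta\to0$ gives $\kappa\ge\varphi-\varphi/J-\sqrt2(J-1)$. Take $J=\lceil2^{-1/4}\sqrt\varphi\,\rceil$.

**Part (b).** Let $O_t$ indicate that payoff $t$ is read. Since $O_t$ and $A_t$ are $\mathcal G_{t-1}$-measurable, (5) and (10) give
$$\begin{aligned}\mathbb E_E[(1-O_t)\Delta_\theta(A_t)]&\ge\mathbb E_E[(1-O_t)\ell_\theta(\bar\theta_{t-1})]\\&\ge D_{t-1}-O(t^{-1/2})\sqrt{\mathbb E_EO_t}.\end{aligned}$$
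By dominated convergence $\sum_{t\le T}\mathbb E_EO_t=o(T)$, so the error terms sum to $o(\sqrt T)$. The steps that are read therefore contribute at most $(\kappa-2D_*+o(1))\sqrt T$ to the regret. Applying (8) to these steps gives, as before,
$$\varphi^2/4\le2D_*(\kappa+\gamma-2D_*)\le(\kappa+\gamma)^2/4.$$
Let $\gamma\to0$. ∎

### A.3 Proof of Theorem 2.4

In this section $C$ denotes absolute constants. Suppose that $R_T\le\kappa\sqrt T+K_0$ for all $T$ on a set $E$ of positive measure. Fix $\varepsilon\in(0,1/10)$, and shrink $E$ so that $r\le|\theta|\le(1+\varepsilon)r$ on $E$, for some $r>0$. Let $\theta\sim\mathcal N(0,I)$ and $\lambda_t=\sqrt{2t}/r$.

Before step $t$, a side observation raises to $\lambda_t/3$ every smaller eigenvalue of the posterior precision. Let $\mathcal G_t$ now be the information available just before payoff $t$, and let the posterior be $\mathcal N(\mu_t,\Sigma_t)$. Both $A_t$ and $\Sigma_{t+1}$ are $\mathcal G_t$-measurable, and
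$$X_t:=\lambda_t\Sigma_t\preceq3I,\qquad\Sigma_t-\Sigma_{t+1}\succeq\frac{\Sigma_tA_tA_t^{\mathrm T}\Sigma_t}{1+A_t^{\mathrm T}\Sigma_tA_t}.\tag{12}$$
Let $n_t/t$ be the increase in $\log\det\Sigma^{-1}$ caused by the side observation after step $t$. Then $0\le n_t\le d/2$.

For $t\ge t_0$, let $I_t$ indicate that $\mathbb P(E\mid\mathcal G_s)\ge1-\varepsilon$ for all $s\in[t_0,t]$. These probabilities tend to $1_E$, so we can choose $t_0$ such that $\pi_0:=\lim_t\mathbb EI_t\ge(1-\varepsilon)\mathbb P(E)$. When $I_t=1$, Chebyshev's inequality gives $r-o(1)\le|\mu_t|\le(1+\varepsilon)r+o(1)$, with deterministic error terms.

For a process $y_t$ write
$$\langle y\rangle=\lim_T\frac1{\pi_0\log T}\sum_{t=t_0}^T\frac{\mathbb E[I_ty_t]}t,$$
so that $\langle1\rangle=1$. The finitely many averages used below are bounded in $T$, by Steps 1, 2 and 4. We take all limits along one subsequence on which they converge. Put
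$$u_t=\frac{\mu_t}{|\mu_t|},\qquad\alpha_t=\sqrt{t/\lambda_t}\,A_t,\qquad\beta_t=\sqrt{t/\lambda_t}\,u_t,$$
and, dropping the time index,
$$e=\alpha-\beta-X\alpha,\qquad x=\beta^{\mathrm T}X\alpha,\qquad p=\beta^{\mathrm T}X\beta,\qquad m_k=\langle\alpha^{\mathrm T}X^k\alpha\rangle.$$

**Step 1: the regret.** On $E$ we have $\Delta_\theta(A_t)\ge\frac r2|A_t-\theta/|\theta||^2$. Suppose that $I_t=1$, and write $\theta=\mu_t+\zeta$. Then $A_t-\theta/|\theta|=Y+O(|\zeta|^2)$, where
$$Y=A_t-u_t-(I-u_tu_t^{\mathrm T})\zeta/|\mu_t|.$$
Given $\mathcal G_t$, the vector $Y$ is Gaussian, so $\mathbb E|Y|^4\le3(\mathbb E|Y|^2)^2$. Hence restricting to $E$ loses at most a fraction $\sqrt{3\varepsilon}$ of $\mathbb E|Y|^2$. Since $\mathbb E|\zeta|^4=O(1/t)$,
$$\sqrt{2t}\;\mathbb E[1_E\Delta_\theta(A_t)\mid\mathcal G_t]\ge(1-C\sqrt\varepsilon)\Big(|\alpha-\beta|^2+\frac{\operatorname{tr}X-3}2\Big)-o(1)$$
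for all sufficiently small $\varepsilon$. Summation by parts gives
$$\sum_{t\le T}t^{-1/2}\,\mathbb E[1_E\Delta_\theta(A_t)]\le\mathbb P(E)\,\frac\kappa2\log T+O(1).$$
Therefore
$$\mathcal K:=\big\langle|\alpha-\beta|^2+\tfrac12\operatorname{tr}X\big\rangle\le(1+C\sqrt\varepsilon)\frac\kappa{\sqrt2}+\frac32.$$
As $\varepsilon$ is arbitrary, it remains to prove that $\mathcal K\ge d-\sqrt d-C$.

**Step 2: completing the square.** The increment of $\log\det\Sigma_t^{-1}$ is $((1+o(1))\alpha^{\mathrm T}X\alpha+n_t)/t$. At time $T$ this log-determinant lies between $\frac d2\log T-O(1)$ and $d\log T+O(1)$. Hence
$$d/2\le m_1+\langle n\rangle<\infty.$$
Side observations affect only eigenvalues of $X$ that equal $3+o(1)$. So, for $k=1,2$,
$$\frac tk\big(\operatorname{tr}X_{t+1}^k-\operatorname{tr}X_t^k\big)=\tfrac12\operatorname{tr}X^k-\alpha^{\mathrm T}X^{k+1}\alpha-3^kn_t+o(1+\alpha^{\mathrm T}X\alpha).$$
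The left side has average zero, because $\operatorname{tr}X^k$ is bounded and the sum telescopes. Thus
$$\tfrac12\langle\operatorname{tr}X^k\rangle=m_{k+1}+3^k\langle n\rangle,\qquad k=1,2.\tag{13}$$
Combine the case $k=1$ with the identity $|\alpha-\beta|^2=|e|^2+2\alpha^{\mathrm T}X\alpha-2x-\alpha^{\mathrm T}X^2\alpha$. This gives
$$\mathcal K=d-1+S^2-2\langle x\rangle,\tag{14}$$
where $S\ge1$ is defined by the following sum of nonnegative terms:
$$S^2=1+\big(2m_1+2\langle n\rangle-d\big)+\langle n\rangle+\langle|e|^2\rangle.$$

**Step 3: $p$ is small.** Let $\delta=1/(2\sqrt d)$, and let $W$ consist of the $k=\lfloor\delta t\rfloor$ steps preceding $t$. For large $t$, $I_t=1$ implies $I_j=1$ on $W$. We have $p_t=t\,u_t^{\mathrm T}\Sigma_tu_t$ and
$$u_t=\frac1k\sum_{j\in W}\Big[A_j-X_jA_j-\sqrt{\lambda_j/j}\;e_j+(u_t-u_j)\Big].$$
We bound $t\,v^{\mathrm T}\Sigma_tv$ for each of these four averages $v$. For the last three we use $\Sigma_t\preceq3I/\lambda_t$.

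1. Since $\Sigma_t^{-1}\succeq\sum_WA_jA_j^{\mathrm T}\succeq kvv^{\mathrm T}$, the first contributes at most $t/k$.
2. By (12), $\sum_WX_jA_jA_j^{\mathrm T}X_j\preceq2\lambda_t^2\Sigma_{t-k}\preceq C\lambda_tI$. So the second contributes at most $Ct/k$.
3. The third contributes at most $\frac Ck\sum_W|e_j|^2$.
4. For the fourth, use $|u_t-u_j|\le C|\mu_t-\mu_j|/r$ and the orthogonality of the increments $I_i(\mu_{i+1}-\mu_i)$. Its expected contribution on $\{I_t=1\}$ is at most $C\sum_{i\in W}\lambda_i\,\mathbb E[I_i\operatorname{tr}(\Sigma_i-\Sigma_{i+1})]$.

Each step $j$ lies in at most $C\delta j$ windows. By Step 2, $\langle t\lambda_t\operatorname{tr}(\Sigma_t-\Sigma_{t+1})\rangle=\frac12\langle\operatorname{tr}X\rangle\le\frac32d$. Averaging over $t$ therefore gives
$$\langle p\rangle\le C\big(1/\delta+\langle|e|^2\rangle+\delta d\big)\le C(\sqrt d+S^2).\tag{15}$$

**Step 4: the posterior variance of $|\theta|^2$.** Let
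$$\mathcal V_t=\mu_t^{\mathrm T}\Sigma_t\mu_t+\tfrac12\operatorname{tr}\Sigma_t^2=\tfrac14\operatorname{Var}(|\theta|^2\mid\mathcal G_t).$$
Given $\mathcal G_t$, we have $\mu_{t+1}\sim\mathcal N(\mu_t,\Sigma_t-\Sigma_{t+1})$. So
$$\mathcal V_t-\mathbb E[\mathcal V_{t+1}\mid\mathcal G_t]=\mu_t^{\mathrm T}(\Sigma_t-\Sigma_{t+1})\mu_t+\tfrac12\operatorname{tr}(\Sigma_t-\Sigma_{t+1})^2.$$
When $I_t=1$, (12) shows that this is at least $(1-o(1))r^2x_t^2/t^2$. Multiply by $tI_t$ and sum by parts, using $I_{t+1}\le I_t$ and $\mathcal V_t\ge0$. We obtain $r^2\langle x^2\rangle\le\langle t\mathcal V_t\rangle$. Now $t\mathcal V_t=|\mu_t|^2p_t+\frac{r^2}4\operatorname{tr}X_t^2$, so (13) and (15) give
$$4\langle x\rangle^2\le4\langle x^2\rangle\le2m_3+C(\sqrt d+S^2).\tag{16}$$

**Step 5: conclusion.** We have $2m_1\le d+S^2$ and $m_3\le9m_1$. So (16) first gives the crude bound $|\langle x\rangle|\le C(\sqrt d+S)$. Next, $X\alpha=\alpha-\beta-e$ implies $m_3=\langle|X^{1/2}(\alpha-\beta-e)|^2\rangle$. By the triangle inequality, the crude bound and (15),
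$$\sqrt{m_3}\le\big(m_1-2\langle x\rangle+\langle p\rangle\big)^{1/2}+\sqrt3\,S\le\sqrt{d/2}+CS.$$
Substituting this into (16) gives $2\langle x\rangle\le\sqrt d+CS$. By (14),
$$\mathcal K\ge d-\sqrt d-1+S^2-CS\ge d-\sqrt d-C.\qquad∎$$

### A.4 Proof of Theorem 2.5

We first choose $M$, then bound the cost in the local game, and finally return to the bandit. Let
$$\chi(y)=2\log(1+y)-\frac y{1+y},$$
which is nonnegative and increasing on $[0,\infty)$. Let $U$ be the $N\times N$ lower triangular matrix of ones, and let $\Pi=I-\mathbf 1\mathbf 1^{\mathrm T}/N$.

**Lemma A.3** *For every $\eta>0$ and all sufficiently small $\sigma>0$, there are $N$ and a lower triangular $M$ such that*
$$\operatorname{tr}\chi\big(\sigma^2(U+M)^{\mathrm T}\Pi(U+M)\big)-\sigma^2\|M\|_{\rm F}^2\ge(2-\eta)N\sigma.\tag{17}$$

The proof uses circulant approximation (Gray, 2006) and an integral identity of the type introduced by Bode (1945).

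*Proof.* Let $k(z)=\sum k_lz^l$ be a real polynomial. Put $M_{il}=k_{i-l}$ for $l\le i$, and $G(z)=1+(1-z)k(z)$. Let $\mathsf Z$ be the cyclic shift. Then $(I-\mathsf Z)(U+M)$ agrees with $G(\mathsf Z)$ outside a bounded number of rows. Multiplying by the pseudoinverse of $I-\mathsf Z$ shows that $\Pi(U+M)$ is a bounded rank perturbation of a circulant matrix. The singular values of that matrix are $0$ and the numbers $|G(z)/(1-z)|$ with $z^N=1$, $z\ne1$.

Truncate $\chi$ at a constant level, use interlacing, let $N\to\infty$, and then remove the truncation. The lower limit of the left side of (17), divided by $N$, is then at least
$$\mathcal J(k)=\frac1{2\pi}\int_{-\pi}^{\pi}\Big[\chi\Big(\sigma^2\Big|k(z)+\frac1{1-z}\Big|^2\Big)-\sigma^2|k(z)|^2\Big]d\omega,\qquad z=e^{i\omega}.$$
Since $s\mapsto\chi(s^2)$ is Lipschitz, $\mathcal J$ is continuous under uniform convergence. So we may use any $k$ that has real coefficients and is analytic near the closed unit disc.

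Put $w=\sigma^2/|1-z|^2$, and let $v\ge0$ solve $v(1+v)^2=1/w$. Then $v$ is an even, periodic, real analytic function of $\omega$ that vanishes at $0$. Hence there is a function $\gamma$, with real coefficients and analytic near the closed disc, such that $\operatorname{Re}\gamma=\log(1+v)$ on the circle and $\gamma(1)=0$. Take $G=e^\gamma$ and $k=(G-1)/(1-z)$. With $y=w|G|^2=1/v$,
$$\sigma^2|k|^2=y-w-2w\operatorname{Re}(G-1).$$

The mean of $2\operatorname{Re}(z^n-1)/|1-z|^2$ over the circle is $-n$, by Fejér's integral. So for any such analytic function $f$ with $f(1)=0$, the mean of $2\operatorname{Re}f/|1-z|^2$ is $-f'(1)$. Since $G'(1)=\gamma'(1)$, we may replace $G-1$ by $\gamma$ under the integral. Thus $\mathcal J(k)$ is the mean of
$$\Phi(w)=\chi(y)-y+w+w\log(y/w).$$

The partial derivative in $y$ vanishes, because $1-\chi'(y)=(1+v)^{-2}=w/y$. So $\Phi'(w)=2\log(1+v)\ge0$, and also $\Phi(0+)=0$. As $|1-z|\le|\omega|$,
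$$\frac{\mathcal J(k)}\sigma\ge\frac1\pi\int_0^{\pi/\sigma}\Phi(s^{-2})\,ds.$$
By two applications of Fubini's theorem, the limit of the right side as $\sigma\to0$ is
$$\frac1\pi\int_0^\infty\frac{\Phi'(w)}{\sqrt w}\,dw=\frac4\pi\int_0^\infty\frac{dv}{\sqrt v\,(1+v)^2}=2.\qquad∎$$

Let $c(t)$ be the expected cost of the strategy of Table 1 up to time $t$, with $c(1-)=0$. Define
$$\kappa_L=\frac2{\log L}\int_{[1,L]}t^{-1/2}\,dc(t).$$

**Lemma A.4** *The inputs of Table 1 can be chosen so that $\limsup_{L\to\infty}\kappa_L$ is finite for every $m\ge1$, and is at most $\sqrt2\,(m-\sqrt m)+o(\sqrt m)$ as $m\to\infty$.*

*Proof.* Fix $\eta\in(0,1)$ and $\sigma,N,M$ as in Lemma A.3, with $\sigma\le1/2$. Set $\delta=2\sigma/\sqrt m$.

*Law of the error.* At the end of a period, add $\frac12|x_j-\hat\xi|^2$ to reading $j$ and subtract the $\tau$-weighted mean of the results. What remains is $(x_j-\bar x)^{\mathrm T}(\xi-\hat\xi)$ plus Gaussian noise, where $\bar x$ is the weighted mean of the held points. These observations have precision
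$$\Gamma=\sum_j\tau_j(x_j-\bar x)(x_j-\bar x)^{\mathrm T}.$$
Their noise has not influenced any earlier decision. So every update observes a linear function of $\xi-\hat\xi$ with fresh Gaussian noise, and the linear function is determined by earlier innovations. By induction, the law of $\xi-\hat\xi$ given the innovations is $\mathcal N(0,\Lambda^{-1})$, whatever $\xi$ is.

Let $\Lambda_j$ and $\hat\xi_j$ be the values after purchase $j$. Step $j$ adds to $\sqrt2\int t^{-1/2}dc$ at most the expectation of
$$\frac{\operatorname{tr}B_j}{\lambda_j}+\frac\delta2\operatorname{tr}(\lambda_j\Lambda_j^{-1})+\frac{\tau_j}{\lambda_j}|x_j-\hat\xi_j|^2.\tag{18}$$

*A potential.* Let $\psi(y)=y$ for $y\le1$ and $\psi(y)=2\log y+1/y$ for $y\ge1$. Let $\Psi=\operatorname{tr}\psi(\Lambda/\lambda)$, where $\lambda$ is the current level $\lambda_j$. The potential changes in three ways.

1. Purchase $j$ raises $\Psi$ by exactly $\operatorname{tr}B_j/\lambda_j$.
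2. Each $w_i$ lies in the range of the matrix just bought. So at the end of a period all the $w_i$, and hence the range of $\Gamma$, lie in the eigenspace where $\Lambda=\lambda I$. Adding $\Gamma$ raises $\Psi$ by exactly $\operatorname{tr}\chi(\Gamma/\lambda)$. It lowers $\operatorname{tr}(\lambda\Lambda^{-1})$ by at most $N$.
3. Passing to the next level lowers $\Psi$ by $\frac\delta2\operatorname{tr}(2I-\lambda\Lambda^{-1})+O(m\delta^2)$. The implied constant is absolute, because $s\mapsto\psi(e^s)$ has a 1-Lipschitz derivative.

Hence the sum of (18) over a period is at most the increment of $\Psi$ plus
$$N(m\delta+Cm\delta^2+\delta)-\mathcal W,\qquad\mathcal W:=\operatorname{tr}\chi(\Gamma/\lambda)-\sum_j\frac{\tau_j}{\lambda_j}|x_j-\hat\xi_j|^2,\tag{19}$$
where $C$ is absolute.

*The gain $\mathcal W$.* Let $q$ be the number of eigenvalues of $\Lambda$ above the current level as a period begins, before the level is raised. Given the past innovations, the $w_i$ are independent centered Gaussian vectors, and their covariances are the successive decrements of $\Lambda^{-1}$. Let $\tau$ and $\lambda$ refer to the last step of the period. As $m\to\infty$,
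$$\frac\tau\lambda\operatorname{Cov}(w_i)\preceq(1+o(1))\frac{\sigma^2}mI,$$
with equality on a subspace of dimension $m-q$. In particular, the conditional means of $\operatorname{tr}\Gamma/\lambda$ and $|\mathcal W|$ are bounded by a constant $C'=C'(\sigma,N,M)$.

If $q\le m^{3/4}$, the Gram matrix $\frac\tau\lambda(w_i^{\mathrm T}w_l)_{i,l}$ tends to $\sigma^2I_N$ in $L^1$, uniformly over the past. The gain is a Lipschitz function of this matrix, and the ratios of the $\tau_j$ within a period tend to $1$. So the conditional mean of $\mathcal W$ tends to the left side of (17).

To bound $q$, consider $\operatorname{tr}\log_+(\Lambda/\lambda)$. It starts at zero and is unchanged by purchases. It rises by at most $C'$ per period in expectation. At each change of level it falls by at least $\frac12\log(1+\delta)$ times the number of eigenvalues above the new level. Adding $\Gamma$ increases that number by at most $N$. So the average of $\mathbb Eq$ over the periods is at most $N+2C'/\log(1+\delta)=O(\sqrt m)$. By Markov's inequality, the average of $\mathbb E\mathcal W$ is at least $(2-\eta-o(1))N\sigma$.

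*Summation.* We have $0\le\Psi\le\operatorname{tr}\Lambda/\lambda$. Since $\operatorname{tr}B_j\le m\lambda_j$ and the levels grow geometrically, $\mathbb E\Psi$ is bounded in time. Sum (19) over the periods and divide by $\log L$, which is $N\log(1+\delta)$ per period. This gives
$$\limsup_{L\to\infty}\frac{\kappa_L}{\sqrt2}\le m-\big(1-\eta/2-C\sigma-o(1)\big)\sqrt m.$$
The same bounds show that the limit superior is finite for each $m$. Now let $\eta$ and $\sigma$ tend to zero sufficiently slowly as $m\to\infty$. ∎

**From the game to the bandit.** Fix a large $L$ that is not the start of a step. Draw $U_0$ uniformly from $[0,1)$, and start a new epoch from scratch at each time $n=\lceil L^{k+U_0}\rceil$, $k\ge0$. The random shift is a device from online search (Kao et al., 1996). Within an epoch, game time $t$ corresponds to bandit step $tn$.

First play each coordinate vector $\lceil n^{2/5}\rceil$ times, and let $\tilde\theta$ be the vector of average payoffs. This costs $o(\sqrt n)$. Except with probability $o(1/n)$ we have $|\tilde\theta-\theta|\le n^{-1/6}$, so we may condition on such a $\tilde\theta$. If an instruction below is undefined or does not fit into its time slot, the policy plays arbitrarily for the rest of the epoch. For large $n$ this never happens under our conditioning.

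Write $\tilde\theta=\tilde r\tilde u$ with $|\tilde u|=1$, and identify $\tilde u^\perp$ with $\mathbb R^m$. Let $\theta_\perp$ be the component of $\theta$ in $\tilde u^\perp$, and put $\xi=n^{1/4}\theta_\perp/\sqrt{\tilde r}$.

*To buy $B$*, let $s=n^{-1/12}$. For each eigenpair $(b,e)$ of $B$ with $b>0$, play each of the two actions $\sqrt{1-s^2}\,\tilde u\pm se$ exactly $\lceil b\sqrt n/(2\tilde rs^2)\rceil$ times. The difference of the two averages gives an unbiased Gaussian estimate of $e^{\mathrm T}\xi$ with variance at most $1/b$. Add noise to make the variance exactly $1/b$. The matrices bought are uniformly bounded, so this takes $O(n^{2/3})$ steps. Since $|\theta|-\theta^{\mathrm T}\tilde u=O(n^{-1/3})=o(s^2)$, the regret incurred is $(\frac12\operatorname{tr}B+o(1))\sqrt n$.

*To hold $x$*, play the unit vector in the direction of $\tilde\theta+n^{-1/4}\sqrt{\tilde r}\,x$ for the remaining $(1+o(1))\tau n$ steps of the slot. The reading is $\sqrt n$ times the average payoff. At $x=\xi$ this action is within $O(n^{-1/3})=o(n^{-1/4})$ of $\theta/|\theta|$. So $\sqrt n$ times its gap is $\frac12|x-\xi|^2+o(1)$ for bounded $x-\xi$, and it is always $O(1+|x-\xi|^2)$.

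Couple the epoch and the local game through the same finitely many standard normal variables. The strategy is translation equivariant and its updates are continuous. By induction, each $B_j$ and each $x_j-\xi$ converges to its value in the game as $n\to\infty$, uniformly in the conditioned $\tilde\theta$. Since $\Lambda\succeq I$, these quantities are bounded by a fixed polynomial in the normal variables. By dominated convergence, the expected regret of the epoch up to step $tn$ is $(c(t)+o(1))\sqrt n$ at every continuity point $t\in(1,L]$ of $c$.

Finally, consider a large horizon $T$ in epoch $k$, and let $t=T/L^{k+U_0}$. Then $\log t$ is uniform on $[0,\log L)$. Adding the completed epochs and using Fubini's theorem,
$$\lim_{T\to\infty}\frac{R_T(\theta)}{\sqrt T}=\frac1{\log L}\int_1^L\Big(c(t)+\frac{c(L)}{\sqrt L-1}\Big)t^{-3/2}\,dt=\kappa_L.$$
Choose $L$ so that $\kappa_L$ exceeds its limit superior by at most $1$. Lemma A.4 then proves the theorem for $d\ge2$. For $d=1$, playing $\tilde u$ throughout each epoch gives $\rho=0$. ∎

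**Upper bound in Corollary 3.1.** Set to zero the coordinates of $\tilde\theta$ of magnitude at most $n^{-1/6}$. When $|\tilde\theta-\theta|\le n^{-1/6}$ and $n$ is large, this recovers the support of $\theta$ and does not increase the error. Run the epoch in that coordinate subspace, with the inputs chosen for its dimension. One sufficiently large $L$ serves all dimensions up to $d$. ∎
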